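# Averaged Target Networks with Nearly Linear Function Approximation: Sharp Exponents under Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how nonlinear a value function parametrization can be before averaging the target network weights destroys convergence. We consider finite MDPs with discount factor $\gamma$, and Bellman-complete parametrizations that differ from an injective linear map by a term of relative Lipschitz constant $\eta$. Exact fitted iteration converges for every $\eta<1$. For the differential equation governing a slowly averaged target, the worst-case threshold is $\eta\asymp(1-\gamma)^{1/2}$ for Q-learning in the sup norm. For policy evaluation it is $\eta\asymp(1-\gamma)^{1/4}$, in both the sup norm and the on-policy $\ell_2$ norm. Below these thresholds we prove global exponential convergence. A constant factor above them, for $\gamma$ near one, we construct stable limit cycles by reparametrizing a linear function class. Under regularity and stepsize conditions, both conclusions hold with high probability for the sampled two-timescale algorithm.

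## 1 Introduction

Value-based reinforcement learning commonly fits an online network to Bellman backups computed from a target network. The target weights are either copied periodically (Mnih et al., 2015) or kept as a moving average of the online weights (Lillicrap et al., 2016). Yang et al. (2019) derive the second rule from a bilevel optimization problem. The online weights $\theta$ track the solution $\vartheta(\omega)$ of a regression problem defined by the target weights $\omega$, and the target weights follow $\dot\omega=\vartheta(\omega)-\omega$. Their Theorem 4.2 asserts that bounded iterates converge for any smooth, bounded parametrization whose regression problems have nondegenerate local minimizers.

We ask how far a guarantee of this kind can extend. To isolate the effect of averaging, we assume that the function class is closed under the Bellman operator. Copying an exactly fitted network is then value iteration, whatever the parametrization. Averaging behaves differently, because the average of two weight vectors need not represent the average of their value functions.

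Let $\eta$ be the relative Lipschitz constant of the nonlinear part of the parametrization (Definition 3.2). The table gives the largest $\eta$ that guarantees convergence on all finite MDPs when the regression is solved exactly.

| Target update | Q-learning | Policy evaluation |
|---|---|---|
| Copying | every $\eta<1$ | every $\eta<1$ |
| Averaging, by a contraction argument | at least $\frac{1-\gamma}{1+\gamma}$ | at least $\frac{1-\gamma}{1+\gamma}$ |
| Averaging, this paper | $\Theta\big((1-\gamma)^{1/2}\big)$ | $\Theta\big((1-\gamma)^{1/4}\big)$ |

We make three contributions. First, we prove global convergence far beyond the range of the contraction argument, with constants independent of the numbers of states and parameters. Second, we give matching examples with stable periodic orbits. Together these results show that the maximum over actions changes the exponent. Third, we transfer both conclusions to the sampled algorithm, under a gradient-domination condition that our examples satisfy. It follows that Theorem 4.2 of Yang et al. (2019) needs an additional hypothesis, even for parametrizations arbitrarily close to linear on the region visited.

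**Related Work.** Target networks with linear approximation are analyzed by Lee & He (2019), Zhang et al. (2021), Chen et al. (2022) and Lee (2026). Piché et al. (2022) show that a target network can destabilize linear TD learning. Our mechanism is different, since the linear parametrization of each of our function classes converges.

The closest nonlinear guarantees are those of Asadi et al. (2023), whose condition makes $\vartheta$ a contraction in parameter space, and Fellows et al. (2023), who impose conditions on the Jacobians of the update. Without a target network, Agazzi & Lu (2019) prove convergence of TD learning in a nearly linear regime, and Brandfonbrener & Bruna (2020) trade conditioning against reversibility. The use of a rotating mode of the Markov chain goes back to the spiral of Tsitsiklis & Van Roy (1997), whose function class is not Bellman complete. We know of no earlier matching bounds for averaged targets.

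Averaging a nonexpansive map is the Krasnosel'skii–Mann iteration. Its residual decays like $t^{-1/2}$ in every normed space (Baillon & Bruck, 1996; Cominetti et al., 2014), and Bravo et al. (2019) extend this bound to inexact iterations and flows. Our Lemma A.1 is a discounted counterpart of their estimate and starts from the same double-averaging identity. The exponent $1/4$ requires a further cancellation, which comes from the form of the reparametrization error.

## 2 Notation and Background

We consider a finite MDP with discount factor $\gamma\in(0,1)$, and write $\varepsilon=1-\gamma$. Action sets may depend on the state. Value functions are vectors in $\mathbb R^n$, and we treat two problems together.

- **Q-learning.** Coordinates are state-action pairs, and $(\mathcal TQ)(s,a)=R(s,a)+\gamma\,\mathbb E[\max_{a'}Q(s',a')\mid s,a]$. The norm $\|\cdot\|$ is the sup norm.
- **Policy evaluation.** Coordinates are states, and $\mathcal TV=R^\pi+\gamma P^\pi V$. The norm $\|\cdot\|$ is any norm in which $P^\pi$ is nonexpansive.

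The sampling distribution $\rho$ has full support on the coordinates, and $\|\cdot\|_\rho$ is the associated $\ell_2$ norm. For policy evaluation the sup norm is always admissible, and $\|\cdot\|_\rho$ is admissible when $\rho$ is stationary.

In both problems $\mathcal T$ is a $\gamma$-contraction in $\|\cdot\|$, with fixed point $Q^*$ or $V^\pi$. Unless stated otherwise, $C$ is an absolute constant that may change between occurrences, and $\asymp$ hides absolute constants.

## 3 Target Averaging with a Nearly Linear Parametrization

### 3.1 The Two-Timescale Algorithm

Let $\Phi(\theta)\in\mathbb R^n$ be the value function with weights $\theta\in\mathbb R^d$. The lower level objective is
$$L(\theta,\omega)=\|\Phi(\theta)-\mathcal T\Phi(\omega)\|_\rho^2 .$$
The algorithm of Yang et al. (2019) starts from $\theta_0=\omega_0\in\mathcal X$, where $\mathcal X$ is the centered Euclidean ball of radius $R_{\mathcal X}$. At step $t$ it draws a fresh coordinate $\iota_t\sim\rho$ and a transition, and forms the sampled Bellman backup $\widehat T_t$ of $\Phi(\omega_t)$ at $\iota_t$. It then sets
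$$\theta_{t+1}=\theta_t-\beta_t\big[\Phi_{\iota_t}(\theta_t)-\widehat T_t\big]\nabla\Phi_{\iota_t}(\theta_t),\qquad \omega_{t+1}=\Pi_{\mathcal X}\big[(1-\alpha_t)\omega_t+\alpha_t\theta_t\big].\tag{3.1}$$

**Assumption 3.1.** The stepsizes are deterministic, lie in $(0,1]$, and satisfy $\sum\alpha_t=\sum\beta_t=\infty$, $\sum\beta_t^2<\infty$ and $\alpha_t/\beta_t\to0$.

### 3.2 Nearly Linear Parametrizations

**Definition 3.2.** Let $\eta\in[0,1)$. We call $\Phi$ *$\eta$-nearly linear* if $\Phi(\theta)=A\theta+\psi(\theta)$, where $A$ is an injective matrix and
$$\|\psi(\theta)-\psi(\theta')\|\le\eta\,\|\theta-\theta'\|_A\quad\text{for all }\theta,\theta',\qquad \|\theta\|_A:=\|A\theta\| .$$
We call $\Phi$ *complete* if $\mathcal T$ maps $\Phi(\mathbb R^d)$ into itself. We call it *closed* if the subspace $E=A\mathbb R^d$ satisfies $\psi(\mathbb R^d)\subseteq E$ and $\mathcal TE\subseteq E$.

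An invertible linear change of the weights leaves $\eta$ unchanged, so $\eta$ does not depend on the conditioning of the features. Every nearly linear parametrization with $d=n$ is closed.

A nearly linear $\Phi$ changes distances by factors between $1-\eta$ and $1+\eta$. If it is also complete, then $L(\cdot,\omega)$ has the unique global minimizer
$$\vartheta(\omega)=\Phi^{-1}(\mathcal T\Phi(\omega)).$$
The range of $\Phi$ is a closed set, so $\vartheta$ has a unique fixed point $\theta^*$, and $\Phi(\theta^*)$ is the true value function. The copying rule $\omega_{k+1}=\vartheta(\omega_k)$ converges to $\theta^*$ at rate $\gamma^k$.

The slower timescale of (3.1) is instead described by
$$\dot\omega=\vartheta(\omega)-\omega.\tag{3.2}$$
The Lipschitz constant of $\vartheta$ in $\|\cdot\|_A$ is at most $\gamma(1+\eta)/(1-\eta)$. Requiring this to be less than one gives the middle row of the table in §1.

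**Lemma 3.3.** A closed, nearly linear $\Phi$ has range $E$ and is complete. If it is also $C^1$, then $\|\nabla_\theta L\|_2^2\ge\mu L$ everywhere, for some $\mu>0$.

*Proof.* Write $\psi=A\tilde\psi$. The map $\tilde\psi$ is a strict contraction in $\|\cdot\|_A$, so $\mathrm{id}+\tilde\psi$ is a bijection of $\mathbb R^d$. This proves the first claim.

The Jacobian $J=A(I+D\tilde\psi)$ maps onto $E$, with a uniformly bounded inverse. The residual $\Phi(\theta)-\mathcal T\Phi(\omega)$ lies in $E$, so it equals $Jh$ for some $h$ with $\|h\|_2\le K\sqrt L$, where $K$ is independent of $(\theta,\omega)$. Hence $2L=\langle\nabla_\theta L,h\rangle\le K\sqrt L\,\|\nabla_\theta L\|_2$. ∎

## 4 Main Results

Call a compact set $\Gamma$ *exponentially stable with radius* $r_0\in(0,\infty)$ if there are $K\ge1$ and $c>0$ such that
$$\operatorname{dist}(\omega(t),\Gamma)\le Ke^{-ct}\operatorname{dist}(\omega(0),\Gamma)$$
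for every solution of (3.2) starting within Euclidean distance $r_0$ of $\Gamma$. In the next two theorems, $c_0$ and $\varepsilon_0$ are positive absolute constants.

**Theorem 4.1 (Q-learning).**

(i) If $\Phi$ is complete and $\eta$-nearly linear with $\eta\le\sqrt\varepsilon/10$, then every solution of (3.2) satisfies
$$\|\omega(t)-\theta^*\|_A\le C\varepsilon^{-3/2}e^{-\varepsilon t/2}\,\|\omega(0)-\theta^*\|_A .\tag{4.1}$$

(ii) For every $\varepsilon\le\varepsilon_0$ there are an MDP and a smooth, closed, $C\sqrt\varepsilon$-nearly linear $\Phi$ for which (3.2) has an exponentially stable nonconstant periodic orbit. On this orbit $\|\Phi(\omega)-Q^*\|_\infty\ge1/2$. The MDP is deterministic, with zero rewards, $O(\varepsilon^{-1/2})$ states and at most two actions per state.

**Theorem 4.2 (Policy evaluation).**

(i) If $\Phi$ is complete and $\eta$-nearly linear in an admissible norm, with $\eta\le c_0\varepsilon^{1/4}$, then (4.1) holds.

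(ii) For every $\varepsilon\le\varepsilon_0$ there are a Markov chain and a smooth, closed $\Phi$ for which (3.2) has an exponentially stable nonconstant periodic orbit. The chain is irreducible, with zero rewards, $O(\varepsilon^{-1/2})$ states and uniform stationary distribution $\rho$. The map $\Phi$ is $C\varepsilon^{1/4}$-nearly linear in both $\|\cdot\|_\infty$ and $\|\cdot\|_\rho$. On the orbit $\|\Phi(\omega)-V^\pi\|_\rho\ge1/2$.

The following heuristic explains the exponents. Consider an error of unit size that $\mathcal T$ rotates by a small angle $\kappa$. Discounting damps it at rate $\varepsilon$, and averaging damps it at a further rate $\kappa^2/2$. The nonlinearity pushes back with a force of order $\eta$ times the distance between the fitted weights $\vartheta(\omega(t))=\omega(t)+\dot\omega(t)$ and the future target $\omega(t+1)$.

In Q-learning, switches of the greedy action can keep this distance of order $\kappa$. For an affine Bellman operator, its leading part must itself be created by the nonlinearity, and has order $\eta\kappa$. A cycle therefore needs
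$$\eta\kappa\gtrsim\varepsilon+\kappa^2\quad\text{(Q-learning)},\qquad \eta^2\kappa\gtrsim\varepsilon+\kappa^2\quad\text{(policy evaluation)}.$$
The best choice is $\kappa\asymp\sqrt\varepsilon$ in both cases.

To pass from (3.2) to (3.1), we need stochastic gradient descent to solve the lower level problem.

**Assumption 4.3.** The map $\Phi$ is complete and nearly linear, and its Jacobian is locally Lipschitz. On every compact set of pairs $(\theta,\omega)$ we have $\|\nabla_\theta L\|_2^2\ge\mu L$ for some $\mu>0$.

By Lemma 3.3, this holds for every smooth closed parametrization, including both of our examples.

**Theorem 4.4.** Suppose that Assumptions 3.1 and 4.3 hold.

(i) If (4.1) holds, then $(\theta_t,\omega_t)\to(\theta^*,\theta^*)$ almost surely on the event that the iterates are bounded and the projection acts finitely often.

(ii) Let $\Gamma$ be exponentially stable with radius $r_0$, and let $p\in(0,1)$. There are $\delta>0$ and $R_0<\infty$, depending on the instance, $\Gamma$, $r_0$ and $p$, with the following property. Suppose that
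$$\operatorname{dist}(\omega_0,\Gamma)\le r_0,\qquad R_{\mathcal X}\ge R_0,\qquad \textstyle\sum_t\beta_t^2\le\delta^2,\qquad\sup_t\alpha_t/\beta_t\le\delta .$$
Then, with probability at least $1-p$, both iterates stay in the open ball of radius $R_0$, the projection never acts, $\theta_t-\vartheta(\omega_t)\to0$, and $\operatorname{dist}(\omega_t,\Gamma)\to0$. If $\theta^*\notin\Gamma$, then $\omega_t$ does not converge on this event.

Below the thresholds, part (ii) applies to $\Gamma=\{\theta^*\}$ with any radius. In our examples it applies to the periodic orbit, so the algorithm fails from an open set of initial weights.

Assumption 4.1 of Yang et al. (2019) requires globally bounded values, a bounded Lipschitz Jacobian, and a positive definite Hessian at each local minimizer of $L(\cdot,\omega)$ for $\omega\in\mathcal X$. A modification away from the orbit meets these requirements.

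**Corollary 4.5.** For every $\varepsilon\le\varepsilon_0$ and $p\in(0,1)$, there is a Q-learning instance satisfying Assumptions 3.1 and 4.1 of Yang et al. (2019) in which $\sup_t\|\theta_t\|_2<\infty$ almost surely, yet $\omega_t$ fails to converge with probability at least $1-p$.

The gap in their proof is the use of the Kushner–Clark lemma, which presumes that the trajectories of (3.2) approach its stable equilibria.

## 5 The Two Examples

We describe the examples here and verify them in §A.3. Throughout, $\varepsilon$ is sufficiently small. Set
$$N=2\lceil\varepsilon^{-1/2}\rceil,\qquad\kappa=\frac{2\pi}N,\qquad\nu=\tan\kappa,\qquad\lambda=\gamma e^{\mathrm i\kappa},\qquad b=\frac1{\gamma\cos\kappa}-1 .$$
Then $\kappa\asymp\sqrt\varepsilon$ and $b\asymp\varepsilon$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/8]$ and to $1$ on $[1/4,\infty)$. For $x\in\mathbb C\cong\mathbb R^2$, let $u(x)=\chi(|x|)\,x/|x|$, with $u(0)=0$.

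Each example has a value coordinate $z\in\mathbb C$ that $\mathcal T$ multiplies by $\lambda$. We represent it as $z=x+b\,\sigma\,u(x)$, where $x$ is a weight and $\sigma\in[0,1]$ is a gate. The gate will equal $1$ at the target weights and $0$ at the fitted weights. The task is to achieve this with a gate of small Lipschitz constant.

**Q-learning.** There are states $c_j,d_j,p_j$ for $j\in\mathbb Z_N$, and all rewards are zero. State $c_j$ moves to $c_{j+1}$, and $p_j$ moves to $d_j$. State $d_j$ has two actions, $+$ and $-$, leading to $c_j$ and $c_{j+N/2}$ respectively. Let $A$ send $(z,\zeta,q)\in\mathbb C^2\times\mathbb R^N$ to
$$Q(c_j)=\operatorname{Re}(ze^{\mathrm ij\kappa}),\qquad Q(d_j,\pm)=\pm\operatorname{Re}(\zeta e^{\mathrm ij\kappa}),\qquad Q(p_j)=q_j .$$
The range of $A$ is invariant under $\mathcal T$. In these coordinates,
$$\mathcal T(z,\zeta,q)=(\lambda z,\ \gamma z,\ H(\zeta)),\qquad H_j(\zeta)=\gamma\,|\operatorname{Re}(\zeta e^{\mathrm ij\kappa})| .\tag{5.1}$$

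To define the gate, take the function of $\min_jq_j$ that rises linearly from $0$ to $1$ on $[0.58\kappa,0.62\kappa]$ and is constant on either side. Convolve it, as a function of $q$, with a smooth probability density supported in $[-0.01\kappa,0.01\kappa]^N$. The result $\sigma$ is smooth and $(25/\kappa)$-Lipschitz in the sup norm, and
$$\sigma(q)=0\ \text{ if }\min_jq_j\le0.55\kappa,\qquad \sigma(q)=1\ \text{ if }\min_jq_j\ge0.65\kappa .\tag{5.2}$$
The parametrization is
$$\Phi(x,\zeta,q)=A\big(x+b\,\sigma(q)u(x),\ \zeta,\ q\big).\tag{5.3}$$

**Policy evaluation.** The state space is $\mathbb Z_N\times\mathbb Z_4$, and all rewards are zero. State $(j,l)$ moves to $(j+1,l')$ with $l'$ uniform. Let $A$ send $(z,w)\in\mathbb C^2$ to
$$V(j,l)=\operatorname{Re}(ze^{\mathrm ij\kappa})+\operatorname{Re}(w\,\mathrm i^l).$$
In these coordinates $\mathcal T(z,w)=(\lambda z,0)$. There is no maximum over actions to drive the gate, so we add a small ripple. Put $a=\varepsilon^{3/4}$ and $f(x)=a\,\chi(|x|)(x/|x|)^N$, with $f(0)=0$. The parametrization has four real weights:
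$$\Phi(x,y)=A\big(x+b\,\chi(|w|/a)\,u(x),\ w\big),\qquad w=y+f(x).\tag{5.4}$$

## 6 Conclusion

For complete, nearly linear parametrizations, a slowly averaged target tolerates nonlinearity of order $(1-\gamma)^{1/2}$ in Q-learning and $(1-\gamma)^{1/4}$ in policy evaluation. Neither order can be improved, whereas copying an exactly fitted target tolerates every $\eta<1$. These are worst-case statements, and we have not optimized the constants. The thresholds for a fixed number of states, and for particular network architectures, remain open.

## A Proofs of the Main Results

Along a solution of (3.2), write $v=\dot\omega$ and $F(t)=\Phi(\omega(t))$. Both are locally Lipschitz in $t$. Completeness gives
$$\mathcal TF-F=Av+\psi(\vartheta(\omega))-\psi(\omega).\tag{A.1}$$
Hence, almost everywhere,
$$\dot F=\mathcal TF-F+\xi,\qquad \xi=\tfrac{d}{dt}\psi(\omega)-\psi(\vartheta(\omega))+\psi(\omega),\qquad\|\xi\|\le2\eta\|v\|_A .\tag{A.2}$$
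Moreover, $\|\dot F\|$ and $\|\mathcal TF-F\|$ both lie between $(1-\eta)\|v\|_A$ and $(1+\eta)\|v\|_A$. In §A.1 and §A.2 we set $c=\varepsilon/2$.

### A.1 Proof of Theorem 4.1(i)

A forcing of size $B$ can displace the flow of a contraction by $B/\varepsilon$. The next lemma shows that it can sustain a speed of only $O(B/\sqrt\varepsilon)$.

**Lemma A.1.** Let $\mathcal T$ be a $\gamma$-contraction of $(\mathbb R^n,\|\cdot\|)$. Let $F:(-\infty,t_1]\to\mathbb R^n$ be bounded and locally Lipschitz, with $\|\dot F+F-\mathcal TF\|\le Be^{-ct}$ almost everywhere. Then $\|\dot F(t)\|\le4B\varepsilon^{-1/2}e^{-ct}$ almost everywhere.

*Proof.* Put $G=\dot F+F$. Then
$$F(t)=\int_0^\infty e^{-r}G(t-r)\,dr,\qquad F(t+h)=e^{-h}F(t)+\int_0^he^{-(h-s)}G(t+s)\,ds .$$
For $h\ge0$ and $t+h\le t_1$, these give
$$F(t+h)-F(t)=\int_0^he^{-(h-s)}\int_0^\infty e^{-r}\,[G(t+s)-G(t-r)]\,dr\,ds .\tag{A.3}$$
Let $K=4B/\varepsilon$ and $m(h)=K(1-e^{-\sqrt\varepsilon h})$. Define
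$$\Delta=\sup_{h\ge0,\ t+h\le t_1}\big\{e^{ct}\|F(t+h)-F(t)\|-m(h)\big\}\in[0,\infty).$$
By the hypothesis and the contraction property,
$$\|G(t+s)-G(t-r)\|\le e^{-c(t-r)}\big[\gamma m(s+r)+\gamma\Delta+2B\big].$$
So $e^{ct}$ times the norm of the inner integral in (A.3) is at most
$$\frac{\gamma K+2B+\gamma\Delta}{1-c}-\frac{\gamma Ke^{-\sqrt\varepsilon s}}{1-c+\sqrt\varepsilon}\ \le\ K-K(1-\sqrt\varepsilon)e^{-\sqrt\varepsilon s}+\frac{\gamma\Delta}{1-c}.$$
Here we used $\gamma K+2B=(1-c)K$ and $\gamma=(1-\sqrt\varepsilon)(1+\sqrt\varepsilon)$.

The first two terms on the right add up to $m(s)+m'(s)$, and $\int_0^he^{-(h-s)}(m+m')(s)\,ds=m(h)$. Thus (A.3) gives $\Delta\le\gamma\Delta/(1-c)$. Since $\gamma<1-c$, we get $\Delta=0$. Dividing by $h$ and letting $h\downarrow0$ yields $e^{ct}\|\dot F(t)\|\le m'(0)=4B/\sqrt\varepsilon$. ∎

To prove the theorem, fix $t_1>0$ and let $M=\max_{0\le t\le t_1}e^{ct}\|v(t)\|_A$. Extend $F$ to negative times by the constant $F(0)$. There the forcing has norm $\|F(0)-\mathcal TF(0)\|\le2\|v(0)\|_A$. By (A.2), the lemma applies with $B=2\max\{\|v(0)\|_A,\eta M\}$. Therefore
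$$0.9M\le(1-\eta)M\le\max\big\{8\varepsilon^{-1/2}\|v(0)\|_A,\ 0.8M\big\}.$$
As $t_1$ is arbitrary, $\|v(t)\|_A\le9\varepsilon^{-1/2}e^{-ct}\|v(0)\|_A$ for all $t\ge0$.

Thus $\omega(t)$ converges, and its limit is the fixed point $\theta^*$. Integrating over $[t,\infty)$ and using $\|v(0)\|_A\le3\|\omega(0)-\theta^*\|_A$ gives (4.1). ∎

### A.2 Proof of Theorem 4.2(i)

Take $c_0\le1/2$, so that $\vartheta$ is $3$-Lipschitz. Put
$$\mathcal L=\gamma P^\pi-I,\qquad V=F-V^\pi,\qquad u_j(t)=\|\mathcal L^jV(t)\|\quad(j=1,2).$$
Then $\|\mathcal L\|\le2$, $\|e^{t\mathcal L}\|\le e^{-\varepsilon t}$ and $\mathcal TF-F=\mathcal LV$. By (A.1) and (A.2),
$$\dot V=\mathcal LV+\xi,\qquad\|v\|_A\le2u_1,\qquad\|\xi\|\le4\eta u_1 .\tag{A.4}$$

**Step 1. Splitting the forcing.** Apply $\mathcal L$ and $\mathcal L^2$ to (A.4). Variation of constants and Gronwall's inequality give, for $0\le h\le1$,
$$u_1(t+h)\le Cu_1(t),\qquad u_2(t+h)\le u_2(t)+C\eta u_1(t).\tag{A.5}$$
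Differentiating (A.1) gives, almost everywhere,
$$\|\dot v\|_A\le\|\mathcal L\dot V\|+4\eta\|v\|_A\le u_2+C\eta u_1 .\tag{A.6}$$
Define
$$k(t)=\psi(\omega(t))-\int_0^1\psi(\omega(t+h))\,dh,\qquad g(t)=\psi(\omega(t+1))-\psi(\vartheta(\omega(t))).$$
By (A.2), $\xi=\dot k+g$. Since $\vartheta(\omega(t))=\omega(t)+v(t)$, Taylor's formula gives
$$\omega(t+1)-\vartheta(\omega(t))=\int_0^1(1-h)\,\dot v(t+h)\,dh .$$
The Lipschitz bound on $\psi$, together with (A.4)–(A.6), now yields
$$\|k(t)\|\le C\eta\,u_1(t),\qquad\|g(t)\|\le C\eta\,[u_2(t)+\eta u_1(t)].\tag{A.7}$$

**Step 2. Semigroup bounds.** We use the classical Poisson representation. If $Z$ is Poisson with mean $t$, then $e^{t\mathcal L}=\mathbb E(\gamma P^\pi)^Z$. Differentiating in $t$ gives $\mathcal Le^{t\mathcal L}=\mathbb E[(Z/t-1)(\gamma P^\pi)^Z]$. Hence $\|\mathcal Le^{t\mathcal L}\|\le\min\{2,t^{-1/2}\}$.

For $j=1,2,3$, the factorization $\mathcal L^je^{t\mathcal L}=(\mathcal Le^{t\mathcal L/(4j)})^je^{3t\mathcal L/4}$ then shows that
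$$\|\mathcal L^je^{t\mathcal L}\|\le C(1+t)^{-j/2}e^{-3\varepsilon t/4}.$$
So the integrals $I_j=\int_0^\infty e^{ct}\|\mathcal L^je^{t\mathcal L}\|\,dt$ satisfy
$$I_1\le C\varepsilon^{-1/2},\qquad I_2\le C\log(e/\varepsilon)\le C\varepsilon^{-1/4},\qquad I_3\le C.\tag{A.8}$$

**Step 3. Closing the estimates.** The function $U=V-k$ solves $\dot U=\mathcal LU+\mathcal Lk+g$, and $\|U(0)\|\le C\|V(0)\|$. Therefore
$$\mathcal L^jV(t)=\mathcal L^jk(t)+\mathcal L^je^{t\mathcal L}U(0)+\int_0^t\mathcal L^je^{(t-s)\mathcal L}\,[\mathcal Lk(s)+g(s)]\,ds .$$
Fix $t_1$ and let $M_j=\max_{0\le t\le t_1}e^{ct}u_j(t)$. By (A.7), for $j=1,2$,
$$M_j\le C\big[\|V(0)\|+\eta(1+I_{j+1})M_1+\eta I_j(M_2+\eta M_1)\big].\tag{A.9}$$
By (A.8), $\eta I_2\le Cc_0$ and $\eta^2I_1\le Cc_0^2$. For small $c_0$, the case $j=2$ gives $M_2\le C(\|V(0)\|+\eta M_1)$. Substituting into the case $j=1$ gives
$$M_1\le C\varepsilon^{-1/4}\|V(0)\|+C(c_0+c_0^2)M_1 .$$
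For small $c_0$ we conclude that $M_1\le C\varepsilon^{-1/4}\|V(0)\|$, uniformly in $t_1$. Finally, $\|V\|\le u_1/\varepsilon$, and $\|V\|$ is within a factor of two of $\|\omega-\theta^*\|_A$. This proves (4.1). ∎

### A.3 Proofs of Theorems 4.1(ii) and 4.2(ii)

**Step 1. Size of the nonlinearity.** Both parametrizations have the form $\Phi=A(\mathrm{id}+\tilde\psi)$, where $\tilde\psi$ is smooth and bounded with bounded derivatives. In both, the range of $A$ is invariant under $\mathcal T$. It remains to bound $\eta$.

In (5.3), $\|A(z,\zeta,q)\|_\infty$ lies between $\frac12\max\{|z|,|\zeta|,\|q\|_\infty\}$ and this maximum. The only nonzero component of $\tilde\psi$ is $b\,\sigma(q)u(x)$. Hence
$$\eta\le C(b+b/\kappa)\le C\sqrt\varepsilon .$$

In (5.4), we have $\|A(z,w)\|_\rho^2=(|z|^2+|w|^2)/2$ and $\|A(z,w)\|_\rho\le\|A(z,w)\|_\infty\le|z|+|w|$. The ripple $f$ is $CaN$-Lipschitz, and the gate $\chi(|w|/a)$ is $(C/a)$-Lipschitz in $w$. In either norm,
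$$\eta\le C\big[aN+b+(b/a)(1+aN)\big]\le C\varepsilon^{1/4}.$$
Both bounds are below one for small $\varepsilon$. So both parametrizations are closed, and Lemma 3.3 applies.

**Step 2. The rotating coordinate.** In Steps 3 and 4 we show that, on an open set $\mathcal U$, the weight $x$ obeys
$$\dot x=\lambda z-x,\qquad z=x+b\,x/|x| .\tag{A.10}$$
In polar coordinates $x=re^{\mathrm i\varphi}$, the definition of $b$ turns this into
$$\dot r=-(1-\gamma\cos\kappa)(r-1),\qquad\dot\varphi=\gamma\sin\kappa\,(1+b/r).\tag{A.11}$$
In particular, $x(t)=e^{\mathrm i\nu t}$ is a solution.

**Step 3. The orbit for Q-learning.** Let
$$\mathcal U=\{|x|>1/2,\ |\zeta|<1.1,\ \min_jq_j>0.65\kappa\}.$$
On $\mathcal U$ we have $\sigma(q)=1$, so $z$ is as in (A.10). One of the angles $\arg\zeta+j\kappa$ lies within $\kappa/2$ of $\pi/2$. Thus $\min_jH_j(\zeta)\le0.55\kappa$, and $\sigma(H(\zeta))=0$ by (5.2). It follows from (5.1) and (5.3) that $\vartheta(x,\zeta,q)=(\lambda z,\gamma z,H(\zeta))$. On $\mathcal U$, equation (3.2) therefore consists of (A.10) and
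$$\dot\zeta=-\zeta+\gamma z,\qquad\dot q=-q+H(\zeta).$$
Since $\gamma(1+b)/(1+\mathrm i\nu)=e^{-\mathrm i\kappa}$, this system has the periodic solution
$$x=e^{\mathrm i\nu t},\qquad\zeta=e^{\mathrm i(\nu t-\kappa)},\qquad q_j=\gamma\,\mathbb E\big|\cos(\nu t-\nu W+(j-1)\kappa)\big|,$$
where $W$ is exponential with mean one.

We must check that this solution lies in $\mathcal U$. Each expectation can be written as $\mathbb E|\sin(\nu(W-m))|$ with $|\nu m|\le\pi/2$. There are two cases.

- Suppose $|m|\le4$. We have $|\sin s|\ge|s|-s^2$ for all $s$, and $\mathbb E(W-m)^2\le26$. Also $\mathbb E|W-m|\ge\ln2$, with equality at the median $m=\ln2$. So the expectation is at least $\nu\ln2-26\nu^2$.
- Suppose $|m|>4$. Then the expectation is at least $|\sin\nu m|-\nu\ge(8/\pi-1)\nu>\nu$.

As $\varepsilon\to0$, the ratio $\gamma(\nu\ln2-26\nu^2)/\kappa$ tends to $\ln2>0.69$. So the orbit lies in $\mathcal U$ for small $\varepsilon$. On it $|z|\ge1$, and $Q^*=0$, which gives the error bound.

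**Step 4. The orbit for policy evaluation.** Let $\mathcal U=\{|x|>1/2,\ |y+f(x)|>a/4\}$. On $\mathcal U$ the gate equals one, so $z$ is as in (A.10). The Bellman image $(\lambda z,0)$ has $w=0$, where the gate vanishes. Hence $\vartheta(x,y)=(\lambda z,-f(\lambda z))$.

Since $|\lambda z|\ge1/4$ and $N\kappa=2\pi$, we have $f(\lambda z)=f(x)$. On $\mathcal U$, equation (3.2) therefore consists of (A.10) and $\dot y=-y-f(x)$. This system has the periodic solution
$$x=e^{\mathrm i\nu t},\qquad y=-\frac{a\,e^{\mathrm iN\nu t}}{1+\mathrm iN\nu}.$$
Along it, $|y+f(x)|=aN\nu/\sqrt{1+N^2\nu^2}>a/2$, because $N\nu\ge2\pi$. So the orbit lies in $\mathcal U$. On it $|z|\ge1$, and $V^\pi=0$, which gives the error bound.

**Step 5. Stability.** In both examples the weights other than $x$ form one or two blocks $y_k$. On $\mathcal U$ they satisfy a triangular system
$$\dot y_k=-y_k+G_k(r,\varphi,y_1,\dots,y_{k-1})$$
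with $G_k$ locally Lipschitz. The orbit is $\Gamma=\{r=1,\ y_k=Y_k(\varphi)\}$ for periodic $C^1$ functions $Y_k$. Put $\tilde y_k=y_k-Y_k(\varphi)$. Since $\dot\varphi-\nu=O(|r-1|)$, near $\Gamma$ we have
$$\dot{\tilde y}_k=-\tilde y_k+O\Big(|r-1|+\sum_{l<k}\|\tilde y_l\|_2\Big),$$
with constants that may depend on $\varepsilon$.

Let $D=|r-1|+\sum_k\|\tilde y_k\|_2$, which is comparable to the distance from $\Gamma$. By (A.11) and induction on $k$, there are $K,c'>0$ such that $D(t)\le Ke^{-c't}D(0)$ as long as the solution stays in a fixed neighborhood of $\Gamma$ inside $\mathcal U$. If $D(0)$ is small, this bound prevents the solution from leaving that neighborhood. So $\Gamma$ is exponentially stable. ∎

### A.4 Proof of Theorem 4.4

We follow the usual two-timescale scheme (Borkar, 2008), and give the details because $\Gamma$ need not be a point. Constants may now depend on the instance and on $R_0$. For part (ii) we run the recursion without projection. On the event constructed below, it coincides with (3.1).

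**Step 1. Faster timescale.** Let $\tau$ be the first time that $\max\{\|\theta_t\|_2,\|\omega_t\|_2\}\ge R_0$, and let $\ell_t=L(\theta_t,\omega_t)$. Before $\tau$, the update direction for $\theta_t$ is bounded and has conditional mean $-\nabla_\theta L/2$. Also $\|\omega_{t+1}-\omega_t\|_2\le2R_0\alpha_t$.

The function $L$ is locally Lipschitz in $\omega$, and $\nabla_\theta L$ is locally Lipschitz. Assumption 4.3 therefore gives, for some $\mu\in(0,1]$ and all $t<\tau$,
$$\ell_{t+1}\le(1-\mu\beta_t)\ell_t+\beta_tX_t+C(\alpha_t+\beta_t^2).$$
Here the $X_t$ are bounded martingale differences, which we set to zero for $t\ge\tau$.

Let $S_t=\sum_{k<t}\beta_kX_k$ and $\Lambda_{s,t}=\prod_{s\le k<t}(1-\mu\beta_k)$. The weights $\Lambda_{k+1,t}$ are monotone in $k$, and $\sum_k\mu\beta_k\Lambda_{k+1,t}\le1$. Unrolling the recursion and summing by parts gives, for $s\le t\le\tau$,
$$\ell_t\le\Lambda_{s,t}\ell_s+2\sup_{k\ge s}|S_k-S_s|+C\sup_{k\ge s}(\alpha_k/\beta_k+\beta_k).\tag{A.12}$$
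The martingale $S_t$ is bounded in $L^2$, so it converges. Hence $\ell_t\to0$ almost surely on $\{\tau=\infty\}$.

Put $\Delta_t=\theta_t-\vartheta(\omega_t)$. Since $\Phi$ is bi-Lipschitz and $\rho$ has full support, $\|\Delta_t\|_2\le C_0\sqrt{\ell_t}$, with $C_0$ independent of $R_0$.

Under the stepsize bounds of part (ii), with $\delta\le1$, Doob's inequality shows that $\mathcal G=\{\sup_k|S_k|\le\sqrt\delta\}$ has probability at least $1-C\delta$. On $\mathcal G$,
$$\ell_t\le\Lambda_{0,t}\ell_0+C\sqrt\delta\qquad(t\le\tau).\tag{A.13}$$

**Step 2. Slower timescale.** When the projection does not act,
$$\omega_{t+1}=\omega_t+\alpha_t[\vartheta(\omega_t)-\omega_t+\Delta_t].$$
Let $K,c$ be the stability constants of $\Gamma$, and choose $T$ with $Ke^{-cT}\le1/2$. Split time into blocks $[t_j,t_{j+1})$ on which $\sum\alpha_t\in[T,T+1]$. Write $D_t=\operatorname{dist}(\omega_t,\Gamma)$. Let $\mathcal E_j$ be the sum of $\alpha_t(\|\Delta_t\|_2+\alpha_t)$ over the times $t<\tau$ in block $j$.

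Suppose $D_{t_j}\le r_0$. The vector field in (3.2) is globally Lipschitz. By the discrete Gronwall inequality, the iterates in the block stay, up to time $\tau$, within $C_1\mathcal E_j$ of the solution started at $\omega_{t_j}$. Consequently, for indices at most $\tau$,
$$D_{t_{j+1}}\le\tfrac12D_{t_j}+C_1\mathcal E_j,\qquad D_t\le KD_{t_j}+C_1\mathcal E_j\quad(t_j\le t\le t_{j+1}).\tag{A.14}$$

For part (i), a bounded path has $\tau=\infty$ for some integer $R_0$. Almost surely on such paths $\Delta_t\to0$, and so $\mathcal E_j\to0$. Apply (A.14) after the last projection, with $\Gamma=\{\theta^*\}$ and $r_0>\sup_tD_t$. This gives $\omega_t\to\theta^*$, and then $\theta_t\to\theta^*$.

For part (ii), let $\bar\ell$ be the maximum of $L(\omega,\omega)$ over $\operatorname{dist}(\omega,\Gamma)\le r_0$. First choose $R_0$ larger than both $\|\omega\|_2$ and $\|\vartheta(\omega)\|_2+C_0(\bar\ell+1)^{1/2}$ for all $\omega$ within distance $(K+1)r_0$ of $\Gamma$. Next note that
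$$\sum_t\alpha_t\sqrt{\Lambda_{0,t}}\le\delta\sum_t\beta_t\prod_{k<t}(1-\mu\beta_k/2)\le2\delta/\mu .$$
With (A.13), this gives $\mathcal E_j\le C\delta^{1/4}$ on $\mathcal G$ for every $j$.

Now choose $\delta$ so small that $\mathbb P(\mathcal G)\ge1-p$ and that, on $\mathcal G$, we have $C_1\mathcal E_j\le r_0/2$ for all $j$ and $\ell_t\le\bar\ell+1$ for $t\le\tau$. Induction in (A.14) gives $D_{t_j}\le r_0$ and $D_t\le(K+1)r_0$ up to and including time $\tau$. By the choice of $R_0$, this forces $\tau=\infty$.

Step 1 then gives $\Delta_t\to0$, and (A.14) gives $D_t\to0$. If $\omega_t$ converged to some $\bar\omega\in\Gamma$, then $\sum\alpha_t=\infty$ would force $\vartheta(\bar\omega)=\bar\omega$, that is, $\bar\omega=\theta^*$. ∎

### A.5 Proof of Corollary 4.5

Use example (5.3). To obtain a common action set, duplicate the single action at $c_j$ and $p_j$, and give both copies the same value. Take $\rho$ uniform, so that the columns $A_k$ of $A$ are orthogonal in $\ell_2(\rho)$. Choose the initialization, stepsizes and radius $R_{\mathcal X}$ as in Theorem 4.4(ii), with $\Gamma$ the periodic orbit.

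Let $\chi_1:\mathbb R^d\to[0,1]$ be smooth, compactly supported and equal to one near $\mathcal X$. Since $\tilde\psi$ is bounded, we may take the gradient of $\chi_1$ so small that $\chi_1\tilde\psi$ remains a strict contraction in $\|\cdot\|_A$. Choose $M$ such that $(-M,M)^d$ contains the support of $\chi_1$ and the sets $A^{-1}\Phi(\mathcal X)$ and $A^{-1}\mathcal T\Phi(\mathcal X)$.

Let $\varsigma:\mathbb R\to\mathbb R$ be smooth and bounded, with bounded derivatives, with $\varsigma'>0$, and equal to the identity on $[-M,M]$. Applying $\varsigma$ coordinatewise, define
$$\widehat\Phi(\theta)=A\,\varsigma\big(\theta+\chi_1(\theta)\tilde\psi(\theta)\big).$$
This map is bounded and has a bounded Lipschitz Jacobian $\widehat J$. The Jacobian is injective with range $E$ everywhere, and the residual always lies in $E$. So every stationary point of the lower level problem has zero residual, and its Hessian is $2\widehat J^\top\operatorname{diag}(\rho)\widehat J\succ0$. The assumptions of Yang et al. (2019) therefore hold.

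Since $\widehat\Phi=\Phi$ near $\mathcal X$, the runs with $\widehat\Phi$ and $\Phi$ coincide on the event of Theorem 4.4(ii). On that event $\omega_t$ does not converge.

It remains to prove almost sure boundedness. If $|\theta^{(k)}|>M$ and $\omega\in\mathcal X$, then the loss for $\widehat\Phi$ satisfies
$$\frac{\partial L}{\partial\theta^{(k)}}=2\|A_k\|_\rho^2\,\varsigma'(\theta^{(k)})\big[\varsigma(\theta^{(k)})-(A^{-1}\mathcal T\Phi(\omega))^{(k)}\big],$$
which has the sign of $\theta^{(k)}$. So the mean increment of any coordinate outside $[-M,M]$ points inward.

All increments are bounded by a constant times $\beta_t$, so their martingale part $Z_t$ converges almost surely. Considering the last visit of coordinate $k$ to $[-M,M]$ before time $t$, we obtain
$$|\theta_t^{(k)}|\le M+\sup_s|\theta^{(k)}_{s+1}-\theta^{(k)}_s|+2\sup_s|Z_s^{(k)}|<\infty ,$$
uniformly in $t$. ∎
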